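# Exact Regret of Sensor Selection and Access Decision With and Without Sensing Handover

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lee and Ekici proved $O(T^{2/3+\epsilon})$ regret for selecting among $N$ Gaussian sensors of unknown signal strengths and deciding on channel access, when the channel state is i.i.d. with a known law and is revealed after each slot. We show that, for almost every instance, the optimal regret of consistent policies is $(C_{\rm sel}+C_{\rm thr}+o(1))\log T$. The two explicit constants are the prices of finding the best sensor and of learning its threshold.

We then divide the sensing window into $K\ge2$ equal parts, between which it may be handed to another sensor without delay. The total sensing time and the genie are unchanged, yet $C_{\rm sel}$ disappears. The regret is at most $C_{\rm thr}\log T+O(1)$, and this coefficient is optimal almost everywhere. For bounded signal strengths with minimum gap $\delta$, selection costs $O(N/\delta)$ uniformly in $T$, which is tight in the worst case. Finally, for $K\ge2$ and regret at most $T^{\rho+o(1)}$ on all instances, $0\le\rho<1$, the optimal error probability for consistently identifying the best sensor is $\exp(-T^{1-(1-\rho)/K+o(1)})$.

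**Index Terms**—Cognitive radio, sensor selection, channel access decision, multi-armed bandits, regret lower bounds

## I. INTRODUCTION

A network of secondary users (SUs) that shares a band with a primary user (PU) must sense before it transmits. Sensing consumes time and energy, so it should be assigned to the SU that hears the PU best. Under shadowing, neither this SU nor its detection threshold is known in advance.

Lee and Ekici [1] formulated this task as a multi-armed bandit (MAB) problem. Their policy selects suboptimal SUs $O(\log T)$ times, matching the order of the Lai–Robbins bound [2]. When the threshold must also be learned, their regret bound is $O(T^{2/3+\epsilon})$. We determine how far this bound can be improved, and whether the logarithmic cost of selection is really forced by the sensing budget.

The second question arises because a sensing measurement accumulates over a window and is used only for a binary decision. Split the window in half and center both partial measurements at half the threshold. If the first is unusually large in absolute value, the second can reverse the decision only by being unusually large as well. This suggests that giving away the second half with probability $q$ should cost about $q^2$. In an ordinary bandit, exploring with probability $q$ has a cost proportional to $q$.

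We prove that the exponent is exactly $K$ for a window of $K$ equal parts. The protocol of [1] is the case $K=1$. The case $K\ge2$ is our extension, and it assumes that a handover takes no time. For Gaussian sensors with positive means and a unique best SU, we obtain three results.

- **Exact logarithmic regret.** For almost every instance, the optimal coefficient of $\log T$ among consistent policies is $C_{\rm sel}+C_{\rm thr}$ when $K=1$ and $C_{\rm thr}$ when $K\ge2$ (Theorems 1–3). The latter depends on neither the number of SUs nor their gaps.
- **Bounded cost of selection.** For $K\ge2$ and bounded means, at most one handover per slot gives $O(N/\delta)$ additional mis-detections in expectation, relative to the best SU at the same false alarm probabilities. The policy knows neither $\delta$ nor $T$, and this order is tight in the worst case (Theorems 3 and 4).
- **Regret versus identification.** For $K\ge2$ we find the exact exponents in the trade-off between regret and the probability of misidentifying the best SU (Theorem 5). In particular, the optimal logarithmic regret is compatible with a stretched-exponential error probability.

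### A. Related Work

*1) Sensor selection and channel access decision:* To our knowledge, the bound of [1] is the best published one for its joint problem. Stopping a test once its outcome is nearly settled is a classical idea, known as stochastic curtailment [3]. We use the time saved to learn about other sensors. Our comparison of sensors is an instance of Blackwell's ordering [4], and the lower bound for threshold learning adapts Rissanen's coding argument [5].

*2) Multi-armed bandit:* The constant $C_{\rm sel}$ comes from the argument of [2], which we use in the form given in [6]. The closest works on inexpensive exploration are [7] and [8]. Wu, Guo and Liu [7] explore when an observed external load is low. They obtain bounded regret when exploration is exactly free with positive probability, and $O(\log T)$ regret for continuous loads. Degenne, Garcelon and Perchet [8] obtain bounded regret from free extra observations, with bounds tight up to iterated logarithms.

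Here no observation is extra and no exploration is free (Lemma 2), so the exploration rate has to decay at a speed matched to the unknown gap. Our index borrows the horizon scaling of MOSS [9] and the idea of a power-law bonus from [10]. In ordinary bandits, the identification error cannot be smaller than exponential in the regret [11], and [10] proves a related trade-off for regret tails. Theorem 5 shows how handover changes the relation in [11].

Section II gives the model, and Section III determines the cost of exploration within a slot. Section IV proves the logarithmic lower bounds and solves the case $K=1$. Sections V and VI treat $K\ge2$. Section VII evaluates the constants, and Section VIII concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Network model

There are $N\ge2$ SUs with unknown signal strengths $\boldsymbol\mu\in(0,\infty)^N$. The known noise variance is normalized to one. An *instance* is a vector $\boldsymbol\mu$ with a unique largest entry $\mu^*=\mu_{i^*}$. Put $\delta_i=\mu^*-\mu_i$ and $\delta=\min_{i\ne i^*}\delta_i$. The PU states $H_t$ are i.i.d. Bernoulli with known mean $\theta\in(0,1)$, and slot $t$ is *busy* if $H_t=1$.

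The sensing window of each slot has $K$ equal parts. In part $k$, the controller selects one SU $I_{t,k}$ using everything observed so far. It receives the report

$$Y_{t,k}=H_t\,\mu_{I_{t,k}}/K+Z_{t,k},\qquad Z_{t,k}\sim\mathcal N(0,1/K),\tag{1}$$

where the noise variables are independent of each other and of the states. The controller then declares a state $A_t\in\{0,1\}$ and learns $H_t$. If SU $i$ receives the whole window, the sum of its reports is a sufficient statistic with law $\mathcal N(H_t\mu_i,1)$. This is the measurement of [1].

A policy may use a random seed and does not know $T$. Given the seed and the past slots, its behavior in slot $t$ is a deterministic rule, which we call a *slot strategy*.

### B. Reward

The reward is $\mathbb 1(A_t=H_t)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. An SU of strength $m$ that senses the whole window and uses threshold $\eta$ errs with probability

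$$r(m,\eta)=(1-\theta)Q(\eta)+\theta\,\Phi(\eta-m).$$

Define

$$a=\log\frac{1-\theta}{\theta},\qquad \tau(m)=\frac m2+\frac am,\qquad z(m)=\frac m2-\frac am .$$

The derivative $\partial_\eta r$ has the sign of $\eta-\tau(m)$, so $\tau(m)$ is the optimal threshold. The threshold is written as $m/2+a$ in [1], which agrees with $\tau(m)$ when $\theta=1/2$ or $m=1$. We use the exact likelihood ratio threshold throughout.

Put $r(m)=r(m,\tau(m))$ and $g(m,\eta)=r(m,\eta)-r(m)$. Then $r'(m)=-\theta\phi(z(m))<0$. The two constants in our results are

$$C_{\rm thr}(m)=\frac{z(m)^2\,\phi(z(m))}{2m},\qquad C_{\rm sel}=\sum_{i\ne i^*}\frac{2\,(r(\mu_i)-r(\mu^*))}{\theta\,\delta_i^2},\tag{2}$$

and we write $C_{\rm thr}$ for $C_{\rm thr}(\mu^*)$.

At $\eta=\tau(m)$ we have $\partial_\eta^2r=\theta m\phi(z(m))$, and $\tau'(m)=z(m)/m$. Hence

$$g(m,\tau(m+x))=\theta C_{\rm thr}(m)x^2+O(|x|^3)\quad\text{as }x\to0.\tag{3}$$

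Set $\tau(m)=0$ for $m\le0$. Since $g\le1$, for each $m>0$ there is a constant $c_m$ such that

$$g(m,\tau(m+x))\le\theta C_{\rm thr}(m)x^2+c_m\min\{x^2,|x|^3\}\quad\text{for all }x\in\mathbb R.\tag{4}$$

### C. Objective

We first show that dividing the window does not help a genie.

*Lemma 1 (Dominance of the best SU):* For every $\boldsymbol\mu\in(0,\infty)^N$, a slot strategy with false alarm probability $Q(\eta)$ has mis-detection probability at least $\Phi(\eta-\max_i\mu_i)$.

*Proof:* Let $Y$ be a report of a strongest SU and put $c=\mu_i/\max_j\mu_j$. Adding independent $\mathcal N(0,(1-c^2)/K)$ noise to $cY$ simulates a report of SU $i$ under both states. Every slot strategy is therefore equivalent to a randomized test on $K$ reports of a strongest SU. The Neyman–Pearson lemma gives the claim. ∎

For every $K$, the regret is thus

$$R(T)=\sum_{t=1}^T\mathbb P(A_t\ne H_t)-T\,r(\mu^*).$$

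A policy is *consistent* if $R(T)\le T^{o(1)}$ on every instance.

Let $Q(\eta_t)$ and $\beta_t$ be the false alarm and mis-detection probabilities of the strategy in slot $t$, where $\eta_t\in[-\infty,\infty]$. All SUs behave alike in idle slots, so $\eta_t$ is a function of the seed and the past that does not involve $\boldsymbol\mu$. We split $R=R_{\rm thr}+R_{\rm sel}$, where

$$R_{\rm thr}(T)=\sum_{t\le T}\mathbb E\,g(\mu^*,\eta_t),\qquad R_{\rm sel}(T)=\theta\sum_{t\le T}\mathbb E[\beta_t-\Phi(\eta_t-\mu^*)].\tag{5}$$

All summands are nonnegative. The *selection regret* $R_{\rm sel}$ counts the mis-detections in excess of those the best SU would incur at the same false alarm probabilities.

We use two standard tools. First, let $t(b)$ be the $b$-th busy slot. If $X_t\ge0$ is determined before slot $t$, then

$$\theta\,\mathbb E\sum_{t\le T}X_t=\mathbb E\sum_{t\le T}H_tX_t\le\mathbb E\sum_{b\le T}X_{t(b)}.\tag{6}$$

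Second, let $W_{i,t}$ be $H_t$ times the fraction of window $t$ given to SU $i$. Let $\mathbb P'$ be the law of the same policy when $\mu_i$ is replaced in slot $t$ by a value $m_{i,t}$ determined before that slot. For any event $E$ determined by the first $T$ slots, the chain rule and data processing for relative entropy give

$$\frac12\sum_{t\le T}\sum_i\mathbb E\big[W_{i,t}(\mu_i-m_{i,t})^2\big]\ \ge\ \mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2.\tag{7}$$

Unless stated otherwise, constants may depend on $\boldsymbol\mu$, $\theta$, $K$ and the exponents in the statement, but not on time.

## III. THE COST OF EXPLORATION WITHIN A SLOT

### A. Lower Bound

*Lemma 2 (Minimum cost of exploration):* For every instance and every $\kappa>K$, there is $c>0$ with the following property. A slot strategy that uses an SU other than $i^*$ with probability $p$ has error probability at least $r(\mu^*)+cp^\kappa$.

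*Proof:* Generate all $K$ reports that $i^*$ would give. The strategy sees these until it first selects another SU. Let $\nu$ be the number of parts completed by then, with $\nu=K$ if this never happens. Then $\nu$ is a stopping time and $p=\mathbb P(\nu<K)$.

Let $L_k$ be the posterior log odds of a busy channel after $k$ reports of $i^*$. Let $\psi(L,d)$ be the Bayes error for testing $\mathcal N(0,1)$ against $\mathcal N(d,1)$ at prior log odds $L$. With $d_k^2=(K-k)\mu^{*2}/K$, the conditional error of the genie after $k$ reports is $\psi(L_k,d_k)$. Therefore $r(\mu^*)=\mathbb E\psi(L_\nu,d_\nu)$.

On $\{\nu=k<K\}$, the next report comes from an SU of strength at most $\mu^*-\delta$. By the simulation in Lemma 1, the conditional error of the strategy is at least $\psi(L_k,d_k')$, where

$$d_k'^2=\frac{(K-k-1)\mu^{*2}+(\mu^*-\delta)^2}{K}<d_k^2 .$$

The formula for $r'$, applied at log odds $L$, gives

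$$-\partial_d\psi(L,d)=\frac{\phi(d/2)\,e^{-L^2/(2d^2)}}{2\cosh(L/2)}.$$

Choose $\lambda>1$ with $\lambda(K-1)<\kappa-1$. Integrate over a sufficiently short interval ending at $d_k$, and use $d_k^2\ge\mu^{*2}/K$. For some $c'>0$, all $L$ and all $k<K$,

$$\psi(L,d_k')-\psi(L,d_k)\ge c'\exp\Big(-\frac{\lambda KL^2}{2\mu^{*2}}\Big).$$

The excess error is thus at least $c'\,\mathbb E[\mathbb 1(\nu<K)e^{-\lambda\Lambda}]$, where $\Lambda=\max_{k<K}KL_k^2/(2\mu^{*2})$.

Given the channel state, $L_k$ is Gaussian with variance $k\mu^{*2}/K$. Hence $\mathbb Ee^{s\Lambda}<\infty$ whenever $s(K-1)<1$. By Hölder's inequality,

$$p^\kappa\le\mathbb E\big[\mathbb 1(\nu<K)e^{-\lambda\Lambda}\big]\,\big(\mathbb Ee^{\lambda\Lambda/(\kappa-1)}\big)^{\kappa-1}.$$

The last factor is finite and does not depend on the strategy. ∎

Let $U(T)$ be the expected number of slots up to $T$ in which an SU other than $i^*$ is used. By Lemma 2 and Jensen's inequality, every policy satisfies

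$$U(T)\le C\,T\,\big(R(T)/T\big)^{1/\kappa}\qquad\text{for each }\kappa>K.\tag{8}$$

### B. Handover Strategy

Let $K\ge2$ and $\omega=(K-1)/K$. The strategy $\mathsf S(\ell,j,q,\eta)$ has a *leader* $\ell$, a *guest* $j$, a rate $q\in[0,1]$ and a threshold $\eta\in\mathbb R$. The leader senses the first $K-1$ parts, and $S$ denotes the sum of these reports. The last part is handed over to the guest if

$$|S-\omega\eta|\ge\sqrt\omega\,Q^{-1}(q/2),\tag{9}$$

and otherwise stays with the leader. In both cases the channel is declared busy when the sum of all $K$ reports is at least $\eta$. There is no handover when $q=0$.

*Lemma 3 (Cost of a handover):* The strategy $\mathsf S(\ell,j,q,\eta)$ has false alarm probability $Q(\eta)$. In a busy slot it hands over with probability at least $q$. For every $0<\kappa<K$, its mis-detection probability is at most

$$\Phi(\eta-\mu^*)+\delta_\ell+C\,\delta_j\,q^\kappa,$$

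where $C$ depends only on $\kappa$, $K$ and an upper bound on $\mu^*$.

*Proof:* In an idle slot the sum of the reports is standard normal, which gives the first claim. In a busy slot, $X=S-\omega\eta$ has law $\mathcal N(\omega(\mu_\ell-\eta),\omega)$. Put $x=Q^{-1}(q/2)$. The probability of $|X|\ge\sqrt\omega x$ is smallest when $X$ has mean zero, where it equals $q$.

Let $\beta(m)$ be the mis-detection probability when the guest has strength $m\in(0,\mu^*]$. Let $X'\sim\mathcal N((m-\eta)/K,1/K)$ be independent of $X$. The part of $\beta(m)$ that depends on $m$ is $\mathbb P(|X|\ge\sqrt\omega x,\ X+X'<0)$. Differentiating,

$$-\beta'(m)=\frac{\phi(\mathbb E[X+X'])}{K}\ \mathbb P\big(|X|\ge\sqrt\omega x\ \big|\ X+X'=0\big).$$

Given $X+X'=0$, the law of $X$ is $\mathcal N(\omega(\mu_\ell-m)/K,\ \omega/K)$, whatever the value of $\eta$. Consequently,

$$0\le-\beta'(m)\le2Q(\sqrt Kx-\mu^*)\le C\,(2Q(x))^\kappa=Cq^\kappa.$$

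The last inequality holds for all $x\ge0$ because $\log Q(x)\sim-x^2/2$ and $\kappa<K$. Finally, $\beta(\mu_\ell)=\Phi(\eta-\mu_\ell)\le\Phi(\eta-\mu^*)+\delta_\ell$ and $\mu_\ell-\mu_j\le\delta_j$. ∎

*Remark 1 (Adaptivity is necessary):* Suppose that the division of the window is fixed before the slot starts. Then every slot that uses a suboptimal SU costs at least $r(d_0')-r(\mu^*)>0$, so the cost of exploration is again linear in its frequency. The gain comes from making the handover depend on the partial measurement.

## IV. LOGARITHMIC LOWER BOUNDS AND SELECTION WITHOUT HANDOVER

### A. Regret Lower Bound

*Theorem 1 (Logarithmic lower bounds):* Fix a policy. The following hold for Lebesgue-almost every instance.

(a) For every $K\ge1$, $\ \liminf_{T\to\infty} R(T)/\log T\ge C_{\rm thr}$.

(b) If $K=1$ and the policy is consistent, then $\liminf_{T\to\infty} R(T)/\log T\ge C_{\rm sel}+C_{\rm thr}$.

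*Proof:* Fix an SU $j$ and the strengths of all other SUs. Let $m=\mu_j$ range over a compact interval $J$ with rational endpoints that lies above the other strengths.

Put $V_t=1$ if $K\ge2$, and $V_t=\mathbb 1(I_{t,1}=j)$ if $K=1$. In both cases $V_t$ is determined before slot $t$. For $K=1$, let $n_i^T$ count the selections of SU $i$ up to slot $T$. Lemma 1 gives

$$R(T)\ge\sum_{t\le T}\mathbb E[V_t\,g(m,\eta_t)]+\mathbb 1(K=1)\sum_{i\ne j}(r(\mu_i)-r(m))\,\mathbb En_i^T.\tag{10}$$

**From decisions to estimates:** Project $\eta_t$ onto the interval $\tau(J)$, and let $\hat m_t$ be the smallest point of $J$ that $\tau$ maps to this projection. The function $g(m,\cdot)$ increases away from $\tau(m)$. Hence

$$g(m,\eta_t)\ge c_J(m)(m-\hat m_t)^2,\qquad c_J(m)=\inf_{m'\in J\setminus\{m\}}\frac{g(m,\tau(m'))}{(m-m')^2}.\tag{11}$$

By (3), $c_J(m)\to\theta C_{\rm thr}(m)$ as $J$ shrinks to $m$.

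**Lower bound of the first sum in (10):** Let $\mathbb P'$ be the law obtained by replacing $\mu_j$ with $\hat m_t$ in slot $t$. It does not depend on $m$. Let $w_T=\sum_{t\le T}W_{j,t}$, and let $S_T$ be the sum of the reports of SU $j$ in busy slots up to $T$. Define

$$E_T(m)=\big\{w_T\ge\theta T/2,\ \ |S_T/w_T-m|\le T^{-1/2}\log T\big\}.$$

By Fubini's theorem, $\int_J\mathbb P'(E_T(m))\,dm\le2T^{-1/2}\log T$. Thus $\sum_{h\ge1}h^{-3}2^{h/2}\,\mathbb P'(E_{2^h}(m))$ is integrable over $J$. For almost every $m\in J$, it follows that

$$\mathbb P'(E_T(m))\le T^{-1/2+o(1)}\quad\text{along powers of two.}\tag{12}$$

There are countably many intervals $J$, so almost every $m$ satisfies (12) for all $J$ containing it. Fix such an $m$.

Since $R$ is nondecreasing, $\liminf R(T)/\log T$ is unchanged when $T$ is restricted to powers of two. We may assume that it is finite, and we restrict $T$ to a sequence of powers of two that attains it. Along this sequence, (8) gives $U(T)=o(T)$, so $\mathbb P(w_T\ge\theta T/2)\to1$.

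The variable $S_T-mw_T$ is a sum of martingale differences with second moment at most $T$. Chebyshev's inequality then gives $\mathbb P(E_T(m))\to1$. Since $W_{j,t}\le H_tV_t$, (7) and (12) yield

$$\frac\theta2\sum_{t\le T}\mathbb E[V_t(m-\hat m_t)^2]\ge\Big(\frac12-o(1)\Big)\log T.$$

Apply (11) and let $J$ shrink to $m$. The first sum in (10) is at least $(C_{\rm thr}(m)-o(1))\log T$ along the chosen sequence. Fubini's theorem over the other strengths proves (a).

**Lower bound of the second sum in (10):** Let $K=1$ and $i\ne j$. Now let $\mathbb P'$ be the law with $\mu_i$ raised to $\mu^*+\epsilon$. Each suboptimal selection costs at least a positive constant. By consistency and Markov's inequality, $E=\{n_i^T\le T/2\}$ satisfies $\mathbb P(E)\to1$ and $\mathbb P'(E)\le T^{-1+o(1)}$. Then (7) gives

$$\tfrac12\theta(\delta_i+\epsilon)^2\,\mathbb En_i^T\ge(1-o(1))\log T.$$

Letting $\epsilon\to0$ and substituting in (10) proves (b). ∎

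An exceptional set is unavoidable in (a), since a policy tuned to one particular instance has zero regret there.

### B. An Optimal Algorithm for $K=1$

**Algorithm 1** (UCB on busy slots)

1. Let $b-1$ be the number of past busy slots. Let $s_i$ be the number of busy measurements of SU $i$ and $\hat\mu_{i,s_i}$ their mean, with $\hat\mu_{i,0}=0$.
2. Select the SU $i$ that maximizes $\hat\mu_{i,s_i}+\sqrt{2\log(1+b\log^2b)/s_i}$. The index is $+\infty$ when $s_i=0$.
3. Compare its measurement with the threshold $\tau(\hat\mu_{i,s_i})$.

On busy slots, this is a standard index policy for a unit-variance Gaussian bandit. Let $T_i$ be the number of pulls of arm $i$ in its first $T$ rounds. We use the known bound $\limsup_T\mathbb ET_i/\log T\le2/\delta_i^2$ for $i\ne i^*$ [12, Theorem 8.1 and its proof].

*Theorem 2 (Regret without handover):* On every instance, Algorithm 1 satisfies $R(T)\le(C_{\rm sel}+C_{\rm thr}+o(1))\log T$.

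*Proof:* Generate an i.i.d. sequence of busy measurements for each SU in advance. By (6),

$$\theta R(T)\le\sum_i(r(\mu_i)-r(\mu^*))\,\mathbb ET_i+\sum_i\sum_{s=0}^{T-1}\mathbb E\big[g(\mu_i,\tau(\hat\mu_{i,s}))\mathbb 1(T_i>s)\big].$$

The first sum is at most $(\theta C_{\rm sel}+o(1))\log T$. The terms with $s=0$ contribute at most $N$. For $i=i^*$, (4) bounds the term $s\ge1$ by $\theta C_{\rm thr}/s+O(s^{-3/2})$.

For $i\ne i^*$, (4) and the Cauchy–Schwarz and Markov inequalities bound that term by $Cs^{-1}\min\{1,\sqrt{(\log T)/s}\}$. These bounds sum to $O(\log\log T)$. ∎

Theorems 1(b) and 2 determine the optimal regret in the model of [1] to first order, for almost every instance.

## V. SEQUENTIAL SENSOR SELECTION WITH HANDOVER

### A. Access Decision

Let $K\ge2$, and consider a policy that uses a strategy $\mathsf S$ in every slot. Among the first $b$ busy slots, let $M_b$ count the handovers and let $X_b$ count the slots whose leader is not $i^*$.

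Let $\hat m_b$ be the sum of all leaders' reports in these slots, divided by their total sensing time $b-M_b/K$. Put $\hat m_0=0$. The *plug-in threshold* after $b$ busy slots is $\tau(\hat m_b)$.

*Lemma 4 (Cost of the plug-in threshold):* Suppose that the plug-in threshold is used and that $\mathbb EM_b+\mathbb EX_b^2=O(b^{1-\gamma})$ for some $\gamma\in(0,1)$. Then $R_{\rm thr}(T)\le C_{\rm thr}\log T+O(1)$.

*Proof:* Let $Z_b\sim\mathcal N(0,b)$ be the total noise in the first $b$ busy slots, and let $Z_b'$ be the part of it in guests' reports. A handover is decided before the guest's noise is seen, so $\mathbb EZ_b'^2=\mathbb EM_b/K$. For some $0\le\Delta_b\le\mu^*X_b$,

$$x:=\hat m_b-\mu^*=\frac{Z_b-Z_b'-\Delta_b}{b-M_b/K}.$$

Write $x=w+y$ with $w=Z_b/b$. The denominator is at least $b/2$, so

$$|y|\le|w|\,M_b/b+2(|Z_b'|+\mu^*X_b)/b.$$

Since $M_b\le b$, we have $\mathbb E[w^2(M_b/b)^2]\le(\mathbb Ew^4)^{1/2}(\mathbb EM_b/b)^{1/2}$. Hence $\mathbb Ey^2=O(b^{-1-\gamma/2})$ and $\mathbb Ex^2=1/b+O(b^{-1-\gamma/4})$.

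Separating the cases $|y|\le|w|$ and $|y|>|w|$ shows that $\min\{x^2,|x|^3\}\le8|w|^3+4y^2$. Then (4) gives

$$\mathbb E\,g(\mu^*,\tau(\hat m_b))\le\theta C_{\rm thr}/b+O(b^{-1-\gamma/4}).$$

Summing over $b$ and using (6) completes the proof. ∎

### B. UCB-HO Algorithm

The UCB-HO (UCB with handover) algorithm works in epochs, each with a fixed leader. Within an epoch, an index rule makes $n$ *queries*, each requesting one sample of one SU. A query to the leader is answered in the next busy slot. Any other query waits for a handover.

The handover rate grows with the number of guest queries made so far in the epoch. When the leader is clearly best, there are few such queries and all of them are served at low, inexpensive rates. This is how the algorithm adapts to the unknown gap.

**Algorithm 2** (UCB-HO)

**Input:** a rule giving a real threshold $\eta_t$ before each slot.

Set $\ell=1$. For epochs $h=0,1,2,\dots$:

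1. Set $\epsilon=\epsilon_h=2^{-h}$, $\ n=n_h=N4^h$ and $\nu=0$. Clear the samples used by the index.
2. Repeat $n$ times:
   - Query the SU $j$ with the largest index. The index of an SU with $s$ samples is their mean plus $\epsilon(\epsilon^2s)^{-3/5}$, and is $+\infty$ if $s=0$.
   - If $j=\ell$, use $\mathsf S(\ell,\ell,0,\eta_t)$ until a busy slot occurs. The sum of its reports is the new sample.
   - If $j\ne\ell$, increase $\nu$ by one and put $q_\nu=(\nu/n)^{2/3}$. Use $\mathsf S(\ell,j,q_\nu,\eta_t)$ until a handover occurs in a busy slot. The new sample is $K$ times the guest's report.
3. If some SU received more than $n/2$ queries, make it the leader. Otherwise, choose one of the $n$ queries uniformly at random and make its SU the leader.

### C. Regret Analysis of UCB-HO Algorithm

*Theorem 3 (Regret of UCB-HO):* Let $K\ge2$. The following hold on every instance.

(a) For every threshold rule and every $T$,
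$$R_{\rm sel}(T)\le C\min\{N/\delta,\ \sqrt{NT}\},$$
where $C$ depends only on $K$ and an upper bound on $\mu^*$.

(b) With the plug-in threshold, $R(T)\le C_{\rm thr}\log T+O(1)$.

*Proof:* In this proof, constants denoted by $C$ depend only on $K$ and an upper bound on $\mu^*$. Condition on everything that happened before epoch $h$. Let $J_1,\dots,J_n$ be the queried SUs, and define

$$F=\frac1n\sum_{l=1}^n\mathbb 1(J_l\ne i^*),\qquad G=\frac1n\sum_{l=1}^n\delta_{J_l},\qquad D=\frac1n\sum_{l=1}^n\Big(\frac{\delta_{J_l}}\epsilon\Big)^{3/2}.$$

**Moment bound for $D$:** A guest's noise is independent of the handover decision. Given the earlier queries and samples, each new sample of SU $i$ therefore has law $\mathcal N(\mu_i,\sigma_i^2)$. Here $\sigma_i^2=1$ for the leader and $\sigma_i^2=K$ for the others. We may thus represent the mean of the first $s$ samples of SU $i$ as

$$\mu_i+\epsilon\,\sigma_iB_i(v)/v,\qquad v=\epsilon^2s,$$

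with independent standard Brownian motions $B_i$.

Let $w(v)=v^{-11/20}$ for $v\le1$ and $w(v)=v^{-1/3}$ for $v>1$. Put

$$\xi_i=1+\sqrt K\sup_{v>0}\frac{|B_i(v)|}{v\,w(v)}.$$

By scaling and Doob's inequality, the supremum over $[2^l,2^{l+1}]$ has $L^p$ norm $O(2^{-|l|/20})$, for $l\in\mathbb Z$ and each fixed $p<\infty$. All moments of $\xi_i$ are therefore finite and depend only on $K$. The error of the sample mean is at most $\epsilon\xi_iw(v)$.

For every $\xi\ge1$ we have $\xi w(v)\le v^{-3/5}+\xi^{12}$. This is immediate for $v>1$. For $v\le1$, it follows by separating the cases $\xi\le v^{-1/20}$ and $\xi>v^{-1/20}$. Hence the index of $i^*$ never falls below $\mu^*-\epsilon\xi_{i^*}^{12}$. If SU $i$ is queried when it has $s\ge1$ samples, it follows that

$$\delta_i/\epsilon\le\xi_{i^*}^{12}+2\xi_i\,(v^{-3/5}+v^{-1/3}).\tag{13}$$

Let $v_i$ be $\epsilon^2$ times the number of queries to SU $i$, so that $\sum_iv_i=N$. The first queries to the $N$ SUs together contribute at most $(N/n)(\mu^*/\epsilon)^{3/2}\le C$ to $D$. For the other queries, raise (13) to the power $3/2$ and bound the sums over $s$ by integrals. This gives

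$$D\le C\xi_{i^*}^{18}+\frac CN\sum_i\xi_i^{3/2}\big(v_i^{1/10}+v_i^{1/2}\big)\le C\xi_{i^*}^{18}+C\Big(\frac1N\sum_i\xi_i^3\Big)^{1/2}.$$

The second step uses $v^{1/10}+v^{1/2}\le2\sqrt{1+v}$ and the Cauchy–Schwarz inequality. Therefore $\mathbb ED^2\le C$.

**Consequences for one epoch:** Jensen's inequality gives $G\le\epsilon D^{2/3}$. Every nonzero gap is at least $\delta$, so

$$G\le\epsilon D(\epsilon/\delta)^{1/2},\qquad F\le D(\epsilon/\delta)^{3/2}.\tag{14}$$

Define

$$u_h=\frac N{\epsilon_h}\min\big\{1,(\epsilon_h/\delta)^{5/4}\big\}.$$

Since $n\epsilon=N/\epsilon$ and $F\le1$, we obtain, whatever the leader,

$$\mathbb E[nG]\le CN/\epsilon,\qquad\mathbb E[nG\sqrt F]\le Cu_h,\qquad\mathbb P(F\ge1/2)\le C(\epsilon/\delta)^3.\tag{15}$$

If $F<1/2$, the next leader is $i^*$. In every case, its expected gap given the queries is at most $2G$. That expected gap is thus at most $2G\,\mathbb 1(F\ge1/2)\le3G\sqrt F$.

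Let $\ell_h$ be the leader of epoch $h$. Remove the conditioning and use $n_h=4n_{h-1}$ and $u_{h-1}\le2u_h$. For $h\ge1$,

$$n_h\,\mathbb E\delta_{\ell_h}\le Cu_h,\qquad\mathbb P(\ell_h\ne i^*)\le C\min\{1,(\epsilon_h/\delta)^3\}.\tag{16}$$

These bounds also hold for $h=0$, because all gaps are at most $\mu^*$.

**Proof of (a):** By (5), (6) and Lemma 3 with $\kappa=7/4$, it suffices to charge $\delta_\ell+C\delta_jq^{7/4}$ to each of the first $T$ busy slots.

Given the past, the number of busy slots taken by the $\nu$-th guest query is dominated by a geometric variable with success probability $q_\nu$. Its mean is at most $1/q_\nu$ and its $L^2$ norm is at most $\sqrt2/q_\nu$. Since $\sum_{\nu\le n}1/q_\nu\le3n$, the number of busy slots in an epoch has conditional $L^2$ norm at most $6n$. By (16), the leader charges in epoch $h$ have expectation at most $Cu_h$.

The $\nu$-th guest query, made to SU $j$, has expected guest charge at most

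$$C\delta_j\,q_\nu^{7/4}/q_\nu=C\delta_j\sqrt{\nu/n}.$$

If $\ell_h=i^*$, there are $nF$ guest queries, and these quantities sum to at most $CnG\sqrt F$. Otherwise they sum to at most $CnG$. By (15) and (16), the guest charges in epoch $h$ have expectation at most

$$Cu_h+C(N/\epsilon_h)\,\mathbb P(\ell_h\ne i^*)\le Cu_h.$$

It remains to sum over the epochs:

$$\sum_hu_h=\sum_{h:\,\epsilon_h\ge\delta}\frac N{\epsilon_h}+\frac N\delta\sum_{h:\,\epsilon_h<\delta}\Big(\frac{\epsilon_h}\delta\Big)^{1/4}\le\frac{CN}\delta.$$

Moreover, epoch $h\ge1$ starts within $T$ busy slots only if $n_{h-1}\le T$. Summing $u_h\le N2^h$ over epoch $0$ and these epochs gives $C\sqrt{NT}$ when $T\ge N$. When $T<N$, we have $R_{\rm sel}(T)\le T\le\sqrt{NT}$.

**Proof of (b):** Epoch $h$ has at most $n_h(F+\mathbb 1(\ell_h\ne i^*))$ handovers in busy slots. By (14) and (16), this has expectation $O(2^{h/2})$. The number of its busy slots with a wrong leader has $L^2$ norm at most

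$$6n_h\,\mathbb P(\ell_h\ne i^*)^{1/2}=O(2^{h/2}).$$

Only epochs with $4^h=O(b)$ can start within $b$ busy slots. Hence $\mathbb EM_b=O(b^{1/4})$ and $\mathbb EX_b^2=O(b^{1/2})$. Lemma 4 and part (a) give the result. ∎

*Remark 2 (Bounded total regret):* If the false alarm probability is prescribed, as in Remark 1 of [1], then $R_{\rm sel}$ is the whole regret against the best test of that level. UCB-HO keeps it bounded. For the unconstrained objective, $C_{\rm thr}=0$ when $\mu^{*2}=2a$, and $R(T)$ is then bounded as well.

*Remark 3 (Reporting overhead):* The leader can evaluate (9) locally and send a single sum. A second report is needed only after a handover. For $K=2$, (8) and Theorem 3(b) show that this occurs in at most $T^{1/2+o(1)}$ slots in expectation.

### D. Lower Bound on the Cost of Selection

The next theorem shows that Theorem 3(a) has the optimal order, even against policies that hand over arbitrarily often.

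*Theorem 4 (Dependence on $N$ and $\delta$):* Fix $m>0$, $\eta\in\mathbb R$ and $\theta$. There are $c,\delta_0>0$ such that the following holds for all $K\ge1$, $N\ge2$, $T\ge1$ and $0<\delta\le\delta_0$. Let $\boldsymbol\mu^j$ have entry $m+\delta$ at $j$ and entry $m$ elsewhere. Every policy with $\eta_t\equiv\eta$ satisfies

$$R_{\rm sel}(T)\ge c\min\{\delta T,\ N/\delta\}$$

on some $\boldsymbol\mu^j$. For unrestricted policies, the same bound holds for $R(T)$.

*Proof:* Put $\bar r(x)=r(x,\eta)$ in the first case and $\bar r(x)=r(x)$ in the second. Let $\boldsymbol\mu^0$ have all entries equal to $m$. For $i\ne j$, let $\boldsymbol\mu^{ij}$ have both entries $i$ and $j$ raised by $\delta$.

Consider a slot strategy used by the policy, and let $f(\boldsymbol\mu)$ be its error probability. Lemma 1 gives $f(\boldsymbol\mu)\ge\bar r(\max_i\mu_i)$.

In a busy slot, let $\Gamma_j$ be the likelihood ratio of the reports under $\boldsymbol\mu^j$ relative to $\boldsymbol\mu^0$. It is a product over the parts given to $j$. Under $\boldsymbol\mu^0$, each factor has conditional mean $1$ and conditional second moment $e^{\delta^2/K}$. Thus $\mathbb E_0[(\Gamma_j-1)^2\mid H=1]\le e^{\delta^2}-1$.

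The likelihood ratio for $\boldsymbol\mu^{ij}$ is $\Gamma_i\Gamma_j$, and the false alarm probability is the same for all strength vectors. By the Cauchy–Schwarz inequality,

$$f(\boldsymbol\mu^0)+f(\boldsymbol\mu^{ij})-f(\boldsymbol\mu^i)-f(\boldsymbol\mu^j)=\theta\,\mathbb E_0\big[(\Gamma_i-1)(\Gamma_j-1)\mathbb 1(A=0)\,\big|\,H=1\big]\le e^{\delta^2}-1.$$

Since $\bar r'(m)<0$, we can choose $c_1>0$ and $\delta_0\le1/2$ so that

$$f(\boldsymbol\mu^i)+f(\boldsymbol\mu^j)-2\bar r(m+\delta)\ge\bar r(m)-\bar r(m+\delta)-(e^{\delta^2}-1)\ge2c_1\delta.$$

The strategy in slot $t$ therefore has excess error below $c_1\delta$ on at most one $\boldsymbol\mu^j$. Let $\hat\jmath_t$ be that index, or $0$ if there is none. It is a function of the seed and the past.

We finish with the averaging argument of [13]. Over $T$ slots, the relative entropies from $\boldsymbol\mu^0$ to the $\boldsymbol\mu^j$ sum to at most $\delta^2T/2$. For $t\le T\le N/(4\delta^2)$, Pinsker's inequality gives

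$$\frac1N\sum_j\mathbb P_{\boldsymbol\mu^j}(\hat\jmath_t=j)\le\frac1N+\sqrt{\frac{\delta^2T}{4N}}\le\frac34.$$

The regret averaged over $j$ is then at least $c_1\delta T/4$. For larger $T$, use the monotonicity of the regret and $\lfloor N/(4\delta^2)\rfloor\ge N/(8\delta^2)$. ∎

## VI. REGRET AND IDENTIFICATION OF THE BEST SENSOR

### A. Round-Robin Handover Algorithm

Suppose that the controller must also recommend an SU $\hat\imath_T$ after slot $T$, for example to switch off the others. The following algorithm explores far more often than UCB-HO. It is the follow-the-leader rule with round-robin side observations from [8], with free observations replaced by handovers at a decaying rate.

**Algorithm 3** (Round-robin handover with parameter $\alpha\in(0,1)$)

1. After $b-1$ busy slots, put $q=b^{\alpha-1}$ if $M_{b-1}<b^\alpha$, and $q=0$ otherwise.
2. Use $\mathsf S(\ell,j,q,\tau(\hat m_{b-1}))$. The guest $j$ advances cyclically through the SUs after each handover in a busy slot. If $j=\ell$, the event (9) still counts as a handover, and the last report then counts as a guest report.
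3. The leader $\ell$, which is also the recommendation, is the SU with the largest mean guest report over busy slots. It is SU 1 until every SU has such a report.

### B. The Optimal Trade-off

*Theorem 5 (Regret and identification):* Let $K\ge2$, $\rho\in[0,1)$ and $\alpha^*=1-(1-\rho)/K$.

(a) Suppose that $R(T)\le T^{\rho+o(1)}$ and $\mathbb P(\hat\imath_T\ne i^*)\to0$ on every instance. Then, on every instance,
$$\mathbb P(\hat\imath_T\ne i^*)\ge\exp\big(-T^{\alpha^*+o(1)}\big).$$

(b) On every instance, Algorithm 3 has $\mathbb P(\hat\imath_T\ne i^*)\le Ce^{-cT^\alpha}$ for some $C,c>0$. For $\alpha=\alpha^*$ it has $R(T)\le T^{\rho+o(1)}$. For $\alpha<1-1/K$ it has $R(T)\le C_{\rm thr}\log T+O(1)$.

*Proof:* **Part (a):** Let $\boldsymbol\mu'$ be any instance, and let $i$ be a suboptimal SU in it. Define $\boldsymbol\mu$ by $\mu_i=\mu_i'$ and $\mu_j=\mu_i'/2$ for $j\ne i$. Then $i$ is best in $\boldsymbol\mu$, and the two instances agree at $i$.

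Apply (7) with $\mathbb P=\mathbb P_{\boldsymbol\mu}$, $\mathbb P'=\mathbb P_{\boldsymbol\mu'}$ and $E=\{\hat\imath_T=i\}$. The left side is at most $C\,U(T)$, evaluated under $\boldsymbol\mu$. Letting $\kappa$ decrease to $K$ in (8) bounds this by $T^{\alpha^*+o(1)}$. Since $\mathbb P(E)\to1$, we get $\mathbb P'(E)\ge\exp(-T^{\alpha^*+o(1)})$. The event $E$ is an identification error under $\boldsymbol\mu'$.

**Identification in part (b):** Suppose that $M_b<b^\alpha/4$. Then every busy slot with number in $(b/2,b]$ used a rate of at least $b^{\alpha-1}$. By Lemma 3 and a Chernoff bound, this event has probability at most $e^{-b^\alpha/16}$.

Otherwise, every SU has at least $s_0=\lfloor b^\alpha/(4N)\rfloor$ guest reports. Multiplied by $K$, the successive guest reports of SU $i$ in busy slots are i.i.d. $\mathcal N(\mu_i,K)$. Once $s_0\ge1$, a wrong leader requires one of the sample means to err by at least $\delta/2$. The leader after $b$ busy slots is therefore wrong with probability at most

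$$e^{-b^\alpha/16}+2N\sum_{s\ge s_0}e^{-s\delta^2/(8K)}\le Ce^{-cb^\alpha}.\tag{17}$$

The algorithm ignores idle slots. The number of busy slots up to $T$ is thus independent of the sequence of leaders indexed by $b$. This number is at least $\theta T/2$ except with probability at most $e^{-\theta T/8}$, which proves the identification bound.

**Regret in part (b):** By construction, $M_b\le b^\alpha+1$. By (17) and Minkowski's inequality, $\mathbb EX_b^2=O(1)$. Lemma 4 gives $R_{\rm thr}(T)\le C_{\rm thr}\log T+O(1)$. For every $0<\kappa<K$, Lemma 3, (6) and (17) give

$$R_{\rm sel}(T)\le O(1)+C\sum_{b\le T}b^{-\kappa(1-\alpha)}.$$

If $\alpha=\alpha^*$, then $K(1-\alpha)=1-\rho$, and letting $\kappa$ increase to $K$ gives $T^{\rho+o(1)}$. If $\alpha<1-1/K$, the series converges for $\kappa$ close to $K$. ∎

*Remark 4 (Comparison with the undivided window):* The proof of (a) also applies to $K=1$. There, logarithmic regret rules out every error bound of the form $Ce^{-cT^\alpha}$ with $\alpha>0$. A single possible handover at the middle of the window allows every $\alpha<1/2$ and no $\alpha>1/2$.

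## VII. PERFORMANCE EVALUATION

Table I evaluates (2) for $N=12$ and $\theta=1/2$, the network size and default PU activity used in [1]. The best SU has strength $2$, and the other eleven have a common strength.

| Strength of the other SUs | $K=1$ | $K\ge2$ | Ratio |
|---|---|---|---|
| 1.0 | 6.66 | 0.0605 | 110 |
| 1.5 | 12.02 | 0.0605 | 199 |
| 1.9 | 54.62 | 0.0605 | 903 |

TABLE I: The coefficients $C_{\rm sel}+C_{\rm thr}$ and $C_{\rm thr}$ of $\log T$

In these examples, selection accounts for over 99% of the coefficient without handover. The entries are asymptotic coefficients and do not predict the gain at a given horizon. With handover, the bounded term in Theorem 3 can dominate for a long time when the gap is small.

## VIII. CONCLUSION

For almost every instance of the model of [1], the optimal regret of consistent policies is $(C_{\rm sel}+C_{\rm thr}+o(1))\log T$. The threshold term survives every division of the sensing window. The selection term arises from committing the whole window in advance, and one adaptive handover reduces it to a bounded cost of optimal worst-case order. Both this reduction and the trade-off with identification follow from the exponent $K$ in the cost of exploration.

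Our handover results assume independent Gaussian noise across the parts of a window and no switching delay. It remains open to find the exact bounded term for unequal gaps, the subpolynomial factor in Theorem 5, and the corresponding results when several SUs sense at once.
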